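\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sd}{S_{\mathsf{d}}}
\newcommand{\Sm}{S_{\mathsf{m}}}
\newcommand{\Snc}{S_{\mathsf{nc}}}
\newcommand{\Jd}{J_{\mathsf{d}}}

\begin{document}

\title{Memoryless Control is not Optimal Beyond the Linear Regime of the Vector-valued Witsenhausen Counterexample with Causal Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the vector-valued Witsenhausen counterexample with causal decoder, the first controller sees the whole state sequence, while the second must estimate each internal state without delay. We determine exactly when memoryless control is optimal, for i.i.d.\ Gaussian state and noise of arbitrary variances $Q,N>0$. The critical curve recently found by Lu and Li for the scalar problem defines an explicit power threshold $P_0$, up to which linear control is optimal. We prove that at every power $P$ with $P_0<P<Q$, a range that is non-empty exactly when $Q>N/4$, block coding strictly outperforms all scalar policies, even with time sharing. In the same range no design of finite length is optimal, and a non-causal decoder is strictly better than a causal one. The proof does not require knowing the scalar optimum, and it does not quantify the gaps.
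\end{abstract}

\section{Introduction}

When controllers with different observations share a cost, an action can both steer the system and inform a partner. Witsenhausen \cite{W68} showed that this can make linear policies suboptimal in a linear-quadratic-Gaussian problem. If his problem is repeated over time and the first controller knows the states in advance, an action may also carry information about \emph{later} states. This costs something at the present stage, and it is natural to ask when it pays.

For the scalar problem, Wu and Verd\'u \cite{WV11} proved that an optimal policy is strictly increasing with a real analytic left inverse. Lu and Li \cite{LL26} found the exact set of parameters for which it is linear. Etesami and Touri \cite{ET27} showed that otherwise it has no closed form, and they survey recent results on its jumps and tails. A vector version with non-causal controllers was introduced by Grover and Sahai \cite{GS10}, and Choudhuri and Mitra \cite{CM12} identified their combination of scaling and dirty-paper coding as optimal.

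The causal decoder is less well understood. Le~Treust and Oechtering \cite{LO21,LO24} characterized its power-estimation trade-off by an optimization over two auxiliary random variables. They found that jointly Gaussian variables do no better than time sharing between linear memoryless policies. They also showed numerically that a scheme conveying the sign of the internal state can beat the linear and two-point policies. This leaves open whether coding beats the \emph{best} memoryless policy, which is not known explicitly.

In this work we settle that question for all $Q,N>0$ and all powers: memoryless control is optimal if and only if linear control is. Whenever linear control is not optimal, no design of finite length is optimal either, and the causality of the decoder has a strictly positive cost. The threshold and the argument for the linear regime are due to \cite{LL26}; our contribution is what happens beyond the threshold.

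Our approach attaches a Lagrange multiplier to the information constraint of \cite{LO24}, which we read as a price of information. If a nonlinear scalar optimum could not be improved by coding, one price would have to rule out every deviation from it. Rare large deviations restrict this price in one way and small deviations restrict it in another. The two restrictions turn out to be incompatible.

\section{System Model}

Let $X_0^n\sim\mc N(0,Q\mathbb I)$ and $Z_1^n\sim\mc N(0,N\mathbb I)$ be independent, with $Q,N>0$. The internal state and the observation are
\[
X_1^n=X_0^n+U_1^n,\qquad Y_1^n=X_1^n+Z_1^n .
\]

\begin{definition}
A \emph{design} of length $n$ consists of possibly stochastic maps $X_0^n\mapsto U_1^n$ and $Y_1^i\mapsto U_{2,i}$, $1\le i\le n$. Its power and estimation costs, assumed finite, are
\[
P=\frac1n\sum_{i=1}^n\E[U_{1,i}^2],\qquad S=\frac1n\sum_{i=1}^n\E[(X_{1,i}-U_{2,i})^2].
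\]
A pair is \emph{achievable} if it is a limit of cost pairs of designs. We denote by $\Sd(P)$ the least $S$ such that $(P',S)$ is achievable for some $P'\le P$. We define $\Sm(P)$ in the same way for \emph{memoryless} designs, in which $U_{1,i}$ is drawn from $(i,X_{0,i})$ and $U_{2,i}$ from $(i,Y_{1,i})$. We define $\Snc(P)$ by allowing a \emph{non-causal} decoder $Y_1^n\mapsto U_2^n$.
\end{definition}

Designs can be concatenated, so these three functions are convex and non-increasing. Memoryless designs include time sharing between arbitrary scalar policies. The linear policy $U_1=-\sqrt{P/Q}\,X_0$ gives
\[
\Snc(P)\le \Sd(P)\le \Sm(P)\le S_\ell(P)=\frac{N(\sqrt Q-\sqrt P)^2}{(\sqrt Q-\sqrt P)^2+N},\qquad 0\le P\le Q,
\]
and the three optimal costs vanish for $P\ge Q$. We use the direct part of the following coding theorem, and only for finite auxiliary alphabets.

\begin{theorem}[{\cite[Theorem 3]{LO24}}]\label{th:coding}
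The pair $(P,S)$ is achievable if and only if $P=\E[U_1^2]$ and $S=\E[(X_1-U_2)^2]$ for some distribution $\mc P_{X_0}\mc Q_{U_1W_1W_2|X_0}\mc P_{X_1Y_1|X_0U_1}\mc Q_{U_2|W_2Y_1}$ such that $I(W_1,W_2;X_0)\le I(W_1;Y_1|W_2)$.
\end{theorem}

\begin{definition}
If $Q\le N/4$, let $P_0=Q$. Otherwise let $P_0=Q\omega_0^4$, where $\omega_0\in(0,1)$ is the unique solution of
\[
\omega_0(2-\omega_0)(1+\omega_0)^2=N/Q .
\]
\end{definition}

For $Q>N/4$, this is the power of the linear policy on the critical curve of \cite{LL26}.

\begin{theorem}\label{th:main}
Let $Q,N>0$.
\begin{enumerate}
\item If $0\le P\le P_0$, then $\Snc(P)=\Sd(P)=\Sm(P)=S_\ell(P)$.
\item If $P_0<P<Q$, then
\[
\Snc(P)<\Sd(P)<\Sm(P).
\]
Moreover, every design of finite length with causal decoder and power at most $P$ has estimation cost strictly larger than $\Sd(P)$.
\end{enumerate}
\end{theorem}

The proof is given in Sec.~\ref{sec:proofs}.

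\begin{remark}
When both controllers are causal, the optimal cost is $\Sm$ \cite{ZLO24}. Hence advance knowledge of the state helps a causal decoder exactly when $P_0<P<Q$.
\end{remark}

\begin{remark}
The cost formula of \cite[Theorem 2]{LO21}, stated for jointly Gaussian variables in \cite[Theorem 11]{LO24}, is the convex envelope of $S_\ell$. It lies between $\Sm$ and $S_\ell$, so for $P<Q$ it equals $\Sd(P)$ if and only if $P\le P_0$. Its time-sharing segment, present when $Q>4N$, starts above $N^2/Q$, whereas $P_0\le N^4/(16Q^3)$. No point of that segment is optimal. For the example $Q=10$, $N=1$ of \cite{LO21}, we have $P_0\approx4.8\cdot10^{-5}$.
\end{remark}

\section{Witsenhausen's weighted cost}

For $k>0$, let $J_1(k)$ be the minimum of $k^2P+S$ in the scalar problem. It is attained \cite{W68}, and randomization does not lower it. Let $\Jd(k)=\min_P\{k^2P+\Sd(P)\}$.

\begin{theorem}\label{th:weighted}
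For all $k,Q,N>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] an affine pair of controllers is optimal in the scalar problem;
\item[(b)] $\Jd(k)=J_1(k)$;
\item[(c)] some design of finite length with causal decoder has weighted cost $\Jd(k)$.
\end{enumerate}
\end{theorem}

By \cite[Theorem 1]{LL26}, (a) holds exactly when $Q\le N/4$ or $k\ge(2-\omega_0)\sqrt{1-\omega_0^2}$. In particular, all three statements fail at the benchmark $k=0.2$, $Q=25$, $N=1$.

\subsection*{Discussion}
A non-causal decoder can decode a codeword and use it on the block that carried it. A causal decoder can use it only on later blocks. Information must therefore be bought at some stages and spent at others, and coding helps only if it is worth more than it costs. Both amounts depend on the unknown scalar optimum. We compare that optimum with a stationary linear policy and express the effect of small deviations through a few moments of the difference. Together with two bounds from the tail, this reduces the problem to inequalities between finitely many real numbers.

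\section{Conclusion}
For powers below $Q$, one threshold separates two regimes of the Gaussian vector-valued problem. Up to $P_0$, a linear scalar policy is optimal and causality constraints cost nothing. Above $P_0$, relaxing causality first at the encoder and then at the decoder gives a strict gain each time, and the optimum with causal decoder requires unbounded block length. The sizes of these gains and the optimal auxiliary variables in Theorem~\ref{th:coding} are not determined here.

\section{Proofs}\label{sec:proofs}

By scaling we take $N=1$. We write $X,F,Y,Z$ for $X_0,X_1,Y_1,Z_1$, and $\varphi$ for the standard normal density. Logarithms are natural. The letter $C$ denotes positive constants that do not depend on the parameter being sent to a limit.

\subsection{Preliminaries}

For $a\in(0,1)$ put
\[
j=\frac1{1+a^2Q},\qquad r=1-j,\qquad s=\sqrt r .
\]
We call $a$ \emph{stationary} for $k$ if $k^2(1-a)=aj^2$. Each $a$ is stationary for one $k>0$, and each $k>0$ has a stationary $a$. For such a pair let
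\[
\kappa=k^2+j^2=\frac{k^2}{a}=\frac{j^2}{1-a},\qquad J_a=k^2Q(1-a)^2+r,
\]
so that $J_a$ is the weighted cost of $F=aX$. We have the equivalences
\begin{equation}\tag{L}\label{eq:L}
\kappa\ge(1+s)^2\iff a/s\ge1+\sqrt{1-a}\iff Q(1-a)^2\le P_0 .
\end{equation}
Indeed, with $\omega=\sqrt{1-a}$, the first two conditions both say $s\le1-\omega$. Since $(a/s)^2=a^2+1/Q$, the second also reads $\omega(2-\omega)(1+\omega)^2\le1/Q$. We say that $a$ satisfies \eqref{eq:L} if these conditions hold.

The next lemma is \cite[Lemmas 4 and 5]{LL26} when $n=1$. Their argument works in every dimension, and we recall it.

\begin{lemma}\label{lem:LL}
Let $a$ be stationary for $k$. For any encoder of length $n$, put $d=\E|F^n-aX^n|^2$ and $h=rY^n-\E[F^n|Y^n]$. Then
\begin{align}
k^2\E|F^n-X^n|^2+\mmse(F^n|Y^n)&=nJ_a+\kappa d-\E|h|^2,\label{eq:costid}\\
\E|h|^2+2s(1+s)\,D\big(Y^n\,\|\,\mc N(0,\mathbb I/j)\big)&\le(1+s)^2d.\label{eq:fisher}
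\end{align}
\end{lemma}

\begin{proof}
We have $\mmse(F^n|Y^n)+\E|h|^2=\E|F^n-rY^n|^2=j^2\E|F^n|^2+nr^2$. Completing the square gives \eqref{eq:costid}.

Let $v=a^2Q$, and let $Y_\tau$ be a Brownian motion started at $F^n$, equal to $Y^n$ at time $1$. Let $-p_\tau$ be its score, $h_\tau=p_\tau(Y_\tau)-Y_\tau/(v+\tau)$, and $D_\tau=D(Y_\tau\|\mc N(0,(v+\tau)\mathbb I))$. Then $h_1=h$. Joint convexity gives $D_\tau\le d/(2\tau)$, and de Bruijn's identity gives $D_\tau'=-\frac12\E|h_\tau|^2$. For $\tau\le1$, the variable $(v+\tau)h_\tau=vp_\tau(Y_\tau)-\E[F^n|Y_\tau]$ has conditional mean $(v+1)h$ given $Y^n$. Jensen's inequality and integration over $[\tau,1]$ yield
\[
\frac d\tau\ge2D_1+\frac{(1+v)(1-\tau)}{v+\tau}\,\E|h|^2 .
\]
Take $\tau=s/(1+s)$, for which $(v+\tau)/(1+v)=s$.
\end{proof}

A \emph{scheme} is a tuple $(X,F,W_1,W_2)$, independent of $Z$, with $X\sim\mc N(0,Q)$ and $\E F^2<\infty$. With $Y=F+Z$, its \emph{deficit} is
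\[
\iota=I(W_1,W_2;X)-I(W_1;Y|W_2).
\]
Letter $i$ of a design defines the scheme $(X_i,F_i,X_{i+1}^n,Y^{i-1})$. By Csisz\'ar's sum identity \cite{EK11}, the deficits of these schemes satisfy
\begin{equation}\label{eq:csiszar}
\textstyle\sum_{i=1}^n\iota_i=0 .
\end{equation}
All the mutual informations involved are at most $I(F^n;Y^n)<\infty$.

\begin{lemma}\label{lem:causal}
(a) $\Sd(P)>0$ for $P<Q$.
(b) Fix $v\ge0$. If a sequence of designs with causal decoder satisfies $\frac1nD(Y^n\|\mc N(0,(1+v)\mathbb I))\to0$, then $\liminf S\ge v/(1+v)$.
\end{lemma}

\begin{proof}
If $F'$ is an independent copy of a scalar $F$ and $q$ is the density of $F+Z$, then
\begin{equation}\label{eq:mmse}
\mmse(F|F+Z)=\frac12\,\E\Big[(F-F')^2\int\frac{\varphi(y-F)\varphi(y-F')}{q(y)}\,dy\Big].
\end{equation}
Given a design, choose a letter uniformly at random and include its index in $W_2$. This gives a scheme with $\iota=0$, the same power, and $\mmse(F|Y,W_2)\le S$.

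(a) Suppose that $S\to0$ along designs of bounded power. Draw $F'$ afresh from the law of $F$ given $W_2$, and put $V=F-F'$. Since $q\le1$, \eqref{eq:mmse} gives $\E[V^2e^{-V^2/4}]\to0$. As $\E V^2$ is bounded, $V\to0$ in probability, and therefore $\E[XV]\to0$. With $\pi=\Prob(|V|>\eps)$ and $H_b$ the binary entropy,
\[
I(X;F')\le I(X;W_2)\le I(F;Y|W_2)\le I(V;V+Z)\le H_b(\pi)+\frac{\eps^2}2+\frac\pi2\log\Big(1+\frac{\E V^2}\pi\Big).
\]
The second inequality uses $\iota=0$. Thus $I(X;F')\to0$, and the Gaussian rate-distortion bound gives $\E[XF']\to0$. Hence $\E[XF]\to0$ and $\liminf\E(F-X)^2\ge Q$.

(b) By the chain rule, the divergence of the law of $Y$ given $W_2$ from $\mc N(0,1+v)$ tends to $0$ in mean. By Pinsker's inequality and characteristic functions, the law of $F$ given $W_2$ tends weakly to $\mc N(0,v)$, in probability. By Fatou's lemma, \eqref{eq:mmse} is weakly lower semicontinuous in the law of $F$. The claim follows.
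\end{proof}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:weighted}}

The following propositions are proved in the remaining subsections. The first is the main step.

\begin{proposition}\label{pr:core}
If $\Jd(k)=J_1(k)$, then every $a$ that is stationary for $k$ satisfies \eqref{eq:L}.
\end{proposition}

\begin{proposition}\label{pr:finite}
If a design of finite length with causal decoder has weighted cost $\Jd(k)$, then $\Jd(k)=J_1(k)$.
\end{proposition}

\begin{proposition}\label{pr:nc}
If $P<Q$ and $\Sd(P)<S_\ell(P)$, then $\Snc(P)<\Sd(P)$.
\end{proposition}

Under \eqref{eq:L}, Lemma~\ref{lem:LL} shows that every design, even with non-causal decoder, satisfies
\begin{equation}\label{eq:underL}
k^2P+S\ge J_a+\frac{2s(1+s)}n\,D\big(Y^n\,\|\,\mc N(0,\mathbb I/j)\big).
\end{equation}
For $0<P\le P_0$ with $P<Q$, apply this with $a=1-\sqrt{P/Q}$ to get $\Snc(P)\ge S_\ell(P)$. The case $P=0$ follows by monotonicity, and $P=Q$ is trivial. This proves part 1 of Theorem~\ref{th:main}.

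Let $P_0<P<Q$. Since $\Sd$ is convex and $\Sd(P)>0=\Sd(Q)$, there is $k>0$ with $\Jd(k)=k^2P+\Sd(P)$. Let $a$ be stationary for $k$, and suppose that it satisfies \eqref{eq:L}. Then $\Jd(k)=J_a$, and the last term of \eqref{eq:underL} tends to $0$ along designs approaching $\Sd(P)$. Lemma~\ref{lem:causal}(b) gives $\Sd(P)\ge r$, whence $P\le Q(1-a)^2\le P_0$, a contradiction.

So \eqref{eq:L} fails, and Proposition~\ref{pr:core} gives $\Jd(k)<J_1(k)\le k^2P+\Sm(P)$. Thus $\Sd(P)<\Sm(P)$. Propositions~\ref{pr:finite} and~\ref{pr:nc} give the rest of part 2.

In Theorem~\ref{th:weighted}, (b) implies (c) because $J_1(k)$ is attained, and Proposition~\ref{pr:finite} is the converse. By \eqref{eq:underL}, the existence of a stationary $a$ satisfying \eqref{eq:L} implies both (a) and (b). Such an $a$ exists under (b) by Proposition~\ref{pr:core}, and under (a) by \cite[Lemma 2]{LL26}. \hfill$\square$

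\subsection{The price of information}\label{sec:price}

\begin{lemma}\label{lem:price}
For each $k>0$ there is $\lambda>0$ such that every scheme with Euclidean auxiliary variables satisfies
\begin{equation}\label{eq:price}
k^2\E(F-X)^2+\mmse(F|Y,W_2)+2\lambda\iota\ge\Jd(k).
\end{equation}
\end{lemma}

\begin{proof}
Call the sum of the first two terms the cost. For finite auxiliary alphabets, the set of pairs (deficit, cost) is convex, since $W_2$ may include a time-sharing variable. By Theorem~\ref{th:coding}, the cost is at least $\Jd(k)$ when $\iota\le0$. Taking $F=W_1$ to be a random sign independent of $X$, with $W_2$ constant, gives $\iota<0$. Lagrange duality therefore provides $\lambda\ge0$.

We have $\lambda\ne0$. Indeed, $\Jd(k)>0$ by Lemma~\ref{lem:causal}(a), while the cost is arbitrarily small when $F=X$ and $W_2$ quantizes $X$ finely. For general auxiliary variables, quantize them along refining finite partitions that generate the Borel sets. Every term of \eqref{eq:price} converges.
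\end{proof}

We recall some standard facts, cf.\ \cite{W68,WV11,ET27}. Let $\E F^2<\infty$, let $q$ be the density of $Y$, and put $p=-q'/q$. The conditional mean is $g(y)=y-p(y)$, and $g'(y)=\Var(F|Y=y)$. Since $\varphi(y-F)$ decreases in $|y-F|$,
\begin{equation}\label{eq:moments}
\E\big[|y-F|^m\,\big|\,Y=y\big]\le\E|y-F|^m,\qquad m\ge1 .
\end{equation}
So $p$ grows at most linearly and $p'$ at most quadratically. Write $TG(x)=\E G(x+Z)$. By Gaussian integration by parts, the risk of $g$ is the real analytic function
\begin{equation}\label{eq:risk}
R(x)=\E(x-g(x+Z))^2=1+T(p^2-2p')(x).
\end{equation}

\emph{From here to the end of Sec.~\ref{sec:clash}, we assume that $\Jd(k)=J_1(k)$ and that a stationary $a$ violates \eqref{eq:L}.} We fix an optimal scalar pair $(f,g)$, with $F=f(X)$, and put
\[
\psi(t)=\min_x\{k^2(x-t)^2+R(x)\},\qquad\text{so that }\E\psi(X)=J_1(k).
\]
After a change on a null set, $f(t)$ is the largest minimizer. It is non-decreasing and right-continuous, and comparison with $x=0$ gives $|f(t)|\le2|t|+C$. By \eqref{eq:moments}, all derivatives of $p$ and $R$ then have polynomial growth. The function $\psi$ is locally Lipschitz, and
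\begin{equation}\label{eq:foc}
R'(f(t))=2k^2(t-f(t))\ \text{ for all }t,\qquad\psi'(t)=2k^2(t-f(t))\ \text{ a.e.}
\end{equation}
In particular $f(t)\to\infty$ as $t\to\infty$. All deviations from $(f,g)$ will be tested through one inequality.

\begin{lemma}\label{lem:master}
Consider finitely many policies $f_\alpha$, a decoder $\tilde g$ with risk $\tilde R$, and a conditional probability $\theta(\alpha|y)$ on the labels. Assume that $f_\alpha$, $\tilde g$ and $\log\theta$ are bounded in modulus by polynomials, and put
\[
u_\alpha(t)=\frac{\psi(t)-k^2(f_\alpha(t)-t)^2-\tilde R(f_\alpha(t))}{2\lambda}+\E\log\theta(\alpha\,|\,f_\alpha(t)+Z).
\]
Then $\sum_\alpha\E\,e^{u_\alpha(X)}\le1$.
\end{lemma}

\begin{proof}
Fix $m>0$, and let $\gamma=\mc N(0,Q)$. Define a probability measure by $\pi(\alpha,dt)=M^{-1}e^{u_\alpha(t)}\one\{|t|\le m\}\gamma(dt)$, where $M$ normalizes. Its second marginal $\pi_X$ has a bounded density with respect to $\gamma$.

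With a small probability $\eps$, set $W_2=1$, draw $(W_1,X)$ from $\pi$, and use $(f_{W_1},\tilde g)$. Otherwise set $W_2=0$, let $W_1$ be constant, draw $X$ from $(\gamma-\eps\pi_X)/(1-\eps)$, and use $(f,g)$. Then $X\sim\gamma$. Let $b_1$ and $b_2$ be the means under $\pi$ of the two terms of $u_\alpha(t)$. The cost of this scheme is at most $J_1(k)-2\lambda\eps b_1$, and
\[
I(W_1,W_2;X)=\eps\big(H_\pi(W_1)+b_1+b_2-\log M\big)+O(\eps^2),\qquad
I(W_1;Y|W_2)\ge\eps\big(H_\pi(W_1)+b_2\big).
\]
So \eqref{eq:price} gives $\eps\log M\le O(\eps^2)$, that is, $M\le1$. Let $m\to\infty$.
\end{proof}

\subsection{Constraints from the tail}

\begin{lemma}\label{lem:tail}
We have $A:=\limsup_{t\to\infty}f(t)/t>a$. Moreover, with $\chi=\max(1-2\lambda,0)$,
\begin{equation}\label{eq:tail}
\lambda\ge\frac r2,\qquad k^2\ge\frac{(1+\lambda)s}{1+s}+\frac rj\,\chi^2 .
\end{equation}
\end{lemma}

Step 2 below is a priced version of the tail perturbation that \cite{LL26} applies to linear policies; see also \cite[Sec.~2.4]{ET27}. Here $f(t)/t$ is not assumed to converge.

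\begin{proof}
\emph{Step 1: $\Prob(F>y)\le Cq(y)$ for all large $y$.}
The reason is that a level rarely crossed by the noise would provide a cheap channel. Let $\tau=\inf\{t:f(t)>y\}$, which tends to infinity with $y$. Let $\beta=c/\tau$ for a small constant $c$, and $\mc B=(\tau-\beta,\tau)$. We apply Lemma~\ref{lem:master} with labels $\pm$, decoder $g$, and $\theta(\pm|y')=\frac12\pm\frac14\one\{y'>y\}$. Both policies equal $f$, except that $f_+(t)=f(t+\beta)$ on $\mc B$.

By optimality of $f(t+\beta)$ at $t+\beta$, the excess cost of $f_+$ at $t\in\mc B$ is at most $2k^2\beta(f(t+\beta)-f(t))\le Cc$. Fix $c$ so that this is at most $2\lambda\log\frac65$. Put $\zeta(t)=\Prob(Z>|f(t)-y|)$. The functions $(3/2)^x$ and $(1/2)^x$ are $1$-Lipschitz on $[0,1]$, so for $t\neq\tau$
\[
e^{u_+(t)}+e^{u_-(t)}\ge
\begin{cases}1-\zeta(t),&t\notin\mc B,\\ \frac98-\zeta(t)-\zeta(t+\beta),&t\in\mc B.\end{cases}
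\]
The density of $X$ varies by a bounded factor on $(\tau-\beta,\tau+\beta)$. Hence $\Prob(X\in\mc B)\le C\,\E\zeta(X)$. Mills' ratio gives $\E\zeta(X)\le2q(y)$ and $\Prob(F>y)=\Prob(X>\tau)\le C\,\Prob(X\in\mc B)$, which proves the claim. By Bayes' formula, it follows that for large $y$ and all $m\ge1$,
\begin{equation}\label{eq:overshoot}
\E\big[(F-y)\one\{F\ge y+m\}\,\big|\,Y=y\big]\le Cm\varphi(m).
\end{equation}
In particular $g(y)\le y+C$ for large $y$.

\emph{Step 2: the rescaled limit.}
Choose $L=L_n\to\infty$ with $f(L)/L\to A$. By the Arzel\`a--Ascoli and Helly theorems, we may assume that
\[
\psi(Lt)/L^2\to\Psi(t),\qquad-2\log q(Ly)/L^2\to\mc I(y),\qquad g(Ly)/L\to\bar g(y).
\]
The first two limits are locally uniform. The third holds at continuity points of a non-decreasing right-continuous function $\bar g$. Put $\bar p(y)=y-\bar g(y)$, so that $\mc I(y)=2\int_0^y\bar p$. By Step 1 and monotonicity, $0\le\bar g(y)\le y$ for $y>0$.

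Let $\Gamma$ be the closed set of all subsequential limits of sequences $(t_n,f(L_nt_n)/L_n)$. It contains $(0,0)$ and $(1,A)$. If $(t,x)\in\Gamma$ and $x>0$, then $t>0$ and $x\le At$. On $\Gamma$ define $\rho(t,x)=\Psi(t)-k^2(x-t)^2$, which is the corresponding limit of $R(f(L_nt_n))/L_n^2$. We claim the following.
\begin{enumerate}
\item[(F1)] If $(t,x)\in\Gamma$, then $\Psi(t')\le k^2(x-t')^2+\rho(t,x)$ for all $t'$. If also $x>0$, then $\rho(t,x)\ge\bar p(x)^2$.
\item[(F2)] For each $y>0$ there is $u\ge0$ with $(u,\bar g(y))\in\Gamma$ and $\mc I(y)\ge u^2/Q+\bar p(y)^2$.
\item[(F3)] For all $t$ and $x$, $\ \Psi(t)+\lambda\mc I(x)\le k^2(x-t)^2+\lambda t^2/Q$.
\end{enumerate}

The first part of (F1) follows from the definition of $\psi$. The second follows from Fatou's lemma, because $\limsup g(x_n+z)/L\le\bar g(x)\le x$ for fixed $z$ whenever $x_n/L\to x$.

For (F2), it suffices to treat continuity points $y$ of $\bar g$ and then take limits from the right. Put $x=\bar g(y)$. By the mean value theorem there is $y_n\in[Ly,Ly+1]$ with $\Var(F|Y=y_n)=g'(y_n)=O(L)$. Also $g(y_n)/L\to x$. By Chebyshev's inequality, the event $\mc B_n=\{|F-g(y_n)|\le L^{2/3}\}$ eventually has probability at least $\frac12$ given $Y=y_n$. Hence
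\[
q(y_n)\le2\,\Prob(\mc B_n)\exp\big(-L^2\bar p(y)^2/2+o(L^2)\big).
\]
Among the values of $X$ that produce $\mc B_n$, choose one, $Lu_n$, whose modulus is within $1$ of the infimum. Then $\Prob(\mc B_n)\le\Prob(|X|\ge L|u_n|-1)$. So $u_n$ is bounded, and any limit point $u$ satisfies $(u,x)\in\Gamma$ and the inequality in (F2). If $x>0$ then $u>0$, and if $x=0$ we may replace $u$ by $0$.

For (F3), apply Lemma~\ref{lem:master} with $f_0=f$ and $f_1\equiv Lx$. On $\mc B=\{y:|y-Lx|\le\sqrt L\}$ let $\tilde g=Lx$ and $\theta(1|y)=\frac12$. Outside $\mc B$ let $\tilde g=g$ and $\theta(1|y)=e^{-L^3}$. By \eqref{eq:moments},
\[
1-\E e^{u_0(X)}\le-\E u_0(X)\le CL^2\,\Prob(Y\in\mc B)+2e^{-L^3}=\exp\big(-L^2\mc I(x)/2+o(L^2)\big).
\]
Since $\Prob(|Z|>\sqrt L)$ is exponentially small in $L$, we have, uniformly in $t'$,
\[
u_1(t')=\frac{\psi(t')-k^2(Lx-t')^2}{2\lambda}-\log2+o(1).
\]
In $\E e^{u_1(X)}\le1-\E e^{u_0(X)}$, restrict the left side to $X\in[Lt,Lt+1]$ and compare exponents. This gives (F3).

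\emph{Step 3: $\bar p(y)>0$ for all $y>0$.}
Suppose that $\bar g(x_*)=x_*>0$. By (F2) there is $u>0$ with $(u,x_*)\in\Gamma$ and $\mc I(x_*)\ge u^2/Q$.

First let $\bar g$ be continuous at $x_*$, so that $\mc I'(x_*)=0$. Since $\rho\ge0$, equality holds in (F3) at $(u,x_*)$. Differentiating in $x$ gives $x_*=u$. Then (F3) at $(t,x_*)$ gives $\Psi(t)\le k^2(u-t)^2-\lambda(u^2-t^2)/Q$. This is negative for $t$ slightly below $u$, which is impossible.

Now let $\bar g$ jump at $x_*$, so that $\bar p(x_*-)>0$. At continuity points $x$ of $\bar g$, dominated convergence gives $R(Lx)/L^2\to\bar p(x)^2$. Letting $x\downarrow x_*$ shows that $\Psi(t)\le k^2(x_*-t)^2$ for all $t$. Consequently
\[
\bar p(x)^2\le\rho(t,x)\le k^2(x_*^2-x^2)\qquad\text{for }(t,x)\in\Gamma,\ 0<x\le x_* .
\]
So for some $b\in(0,x_*)$, no point of $\Gamma$ has $x\in[x_*-b,x_*)$.

Pass to a subsequence realizing $(u,x_*)\in\Gamma$. Let $\tau_n=\min\{t:f(t)\ge L(x_*-b)\}$ and $x_n=f(\tau_n)$. By monotonicity, $0\le\tau_n/L\le u+o(1)$ and $x_n/L\le x_*+o(1)$ for large $n$. Therefore $x_n/L\to x_*$ and $R(x_n)=o(L^2)$. Fix $m\ge1$ so that the right side of \eqref{eq:overshoot} is at most $\frac12$. Since $F$ takes no value in $[L(x_*-b),x_n)$, the event $F<L(x_*-b)$ has probability at least $\frac12$ given $Y=x_n-m$. With \eqref{eq:overshoot}, this gives $g(x_n-m)\le x_n-bL/3$ for large $n$. As $g$ is non-decreasing, $R(x_n)\ge\Prob(Z\le-m)\,b^2L^2/9$, a contradiction.

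\emph{Step 4: iterating the decoder.}
By Step 3 and right-continuity, the iterates of $\bar g$ from any $y>0$ decrease to $0$. We stop them if they reach $0$. Let $x=\bar g(y)$ and take $u$ from (F2).

If $(t,y)\in\Gamma$, then (F3) at $(u,y)$ and (F1) give, respectively,
\[
k^2(x-u)^2+\rho(u,x)+\lambda(y-x)^2\le k^2(y-u)^2,\qquad
k^2(y-t)^2+(y-x)^2\le k^2(x-t)^2+\rho(u,x).
\]
Adding and dividing by $y-x>0$, we get $(1+\lambda)(y-x)\le2k^2(t-u)$. Summing along the iterates that start from $(1,A)$ yields
\begin{equation}\label{eq:T1}
(1+\lambda)A\le2k^2 .
\end{equation}

Now let $y>0$ be arbitrary, with $x>0$. Monotonicity of $\bar g$ gives $\mc I(y)-\mc I(x)\le\bar p(y)^2+2\bar p(x)\bar p(y)$. Using (F1), (F3) and (F2) in turn,
\[
\bar p(x)^2\le\rho(u,x)\le\lambda\big(u^2/Q-\mc I(x)\big)\le2\lambda\,\bar p(x)\bar p(y).
\]
So $\bar p(\bar g(y))\le2\lambda\bar p(y)$. Since $y$ is the sum of $\bar p$ over its positive iterates, we obtain
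\begin{equation}\label{eq:T2}
\bar p(y)\ge\chi y\qquad\text{for all }y>0 .
\end{equation}

\emph{Step 5: conclusion.}
Define $j_A,r_A,s_A$ like $j,r,s$, with $A$ in place of $a$. In (F2) we have $y\le Au+\bar p(y)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Ilow}
\mc I(y)\ge j_Ay^2\qquad\text{for all }y>0.
\end{equation}
Suppose that $A\le a$. Then $\Psi(1)\ge k^2(1-a)$ by \eqref{eq:foc}, and $\mc I(x)\ge1/Q$ for $x\ge a/s$ by \eqref{eq:Ilow}. By (F3), $1-a\le(x-1)^2$ for all $x\ge a/s$. This is \eqref{eq:L}, contrary to our assumption. Hence $A>a$.

Since $f(t)/L\to A$ uniformly for $t\in[L,L+1]$, we have $\mc I(y)\le1/Q+(y-A)^2$. At $y=A/r_A$ the right side equals $j_Ay^2$, while $\mc I(y)\ge\chi y^2$ by \eqref{eq:T2}. So $1-2\lambda\le j_A\le j$, which is the first bound in \eqref{eq:tail}.

Finally, $\mc I(A/s_A)\ge1/Q$ by \eqref{eq:Ilow}. Thus (F1), \eqref{eq:T2} and (F3) give
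\[
k^2(A-1)^2+\chi^2A^2\le\Psi(1)\le k^2(A/s_A-1)^2 .
\]
This rearranges to $k^2\ge\frac{2k^2}A\cdot\frac{s_A}{1+s_A}+\frac{r_A}{j_A}\chi^2$. The second bound in \eqref{eq:tail} follows from \eqref{eq:T1} and $s_A\ge s$.
\end{proof}

\subsection{Constraints from small deviations}

\begin{lemma}\label{lem:local}
Let $\mu=\lambda/r$. There are real numbers $w,z,B,H$ with $k^2=w+jz$ and
\begin{align}
w&\le B\le(1+s)^2-j^2-jz,\label{eq:a0}\\
z(z+j)&\le(1-\mu)B-\mu H,\label{eq:a1}\\
(1+\mu)H&\le jw+(r-\mu)B,\label{eq:a2}\\
w(w-\lambda j)&\le\lambda jH.\label{eq:a3}
\end{align}
\end{lemma}

\begin{proof}
Put $V=F-aX$, $d=\E V^2$ and $h(y)=p(y)-jy=ry-g(y)$. Since $A>a$, we have $d>0$. Let $G$ denote any smooth function which, with its derivatives, has polynomial growth. Inside expectations, $G$ is evaluated at $Y$ and $TG$ at $F$, unless shown otherwise. Define
\[
\mc LG=pG'-G'',\qquad\Lambda(G)=\E G'-\frac{\E[XG]}{aQ},\qquad\eta=\Lambda(h),\qquad\Delta=\Lambda(\mc Lh+jh).
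\]

\emph{Step 1: identities.}
Integration by parts gives $\E[pG]=\E[ZG]=\E G'$, hence $\E[\mc Lh]=0$ and $\E[h\,\mc Lh]=\E h'^2$. As $Y=aX+V+Z$ and $r=ja^2Q$, it also gives
\begin{equation}\label{eq:ida}
\E[hG]=-j\,\E[VG]+r\Lambda(G).
\end{equation}
By \eqref{eq:risk}, $R'/2=T\mc Lp$, and $\mc Lp=\mc Lh+jh+j^2y$. So $T(\mc Lh+jh)(x)=R'(x)/2-j^2x$, and \eqref{eq:foc} yields
\begin{equation}\label{eq:idb}
T(\mc Lh+jh)(F)=-\kappa V,\qquad\Delta=\tfrac12\E R''(F)+k^2-2\kappa+\kappa\,\frac{\E[XF]}{aQ}.
\end{equation}
Define $z,w,B,H$ by
\[
\E[Vh]=-(j+z)d,\qquad\E[V\mc Lh]=-wd,\qquad r\eta=Bd,\qquad r(\eta-\Delta)=Hd .
\]
Multiplying the first identity of \eqref{eq:idb} by $V$ and taking means gives $k^2=w+jz$. From \eqref{eq:ida},
\begin{equation}\label{eq:hh}
\E h^2=(j^2+jz+B)d,\qquad\E h'^2=jwd+r(\Delta-j\eta)=(jw+rB-H)d .
\end{equation}
Since $J_1(k)\le J_a$, Lemma~\ref{lem:LL} gives $\kappa d\le\E h^2\le(1+s)^2d$. This is \eqref{eq:a0}.

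\emph{Step 2: sliding the graph of $f$.}
For $|\eps|\le1$ let $f_\eps(t)=f(t-\eps/a)+\eps$, with excess cost
\[
\mc E_\eps(t)=k^2(f_\eps(t)-t)^2+R(f_\eps(t))-\psi(t)\ge0 .
\]
Comparison with $\psi(t-\eps/a)$ shows that $\mc E_\eps(t)$ is at most $|\eps|$ times a polynomial in $|t|$. Put $c=\eps/a$ and $M_c=\exp(-cX/Q-c^2/(2Q))$. The law of $(X,f_\eps(X))$ is that of $(X+c,F+\eps)$ under the weight $M_c$. We can therefore expand in $\eps$ without differentiating $f$. In particular,
\begin{equation}\label{eq:exp1}
\E\,TG(f_\eps(X))=\E G+\eps\Lambda(G)+O(\eps^2),\qquad\E\big[TG(f_\eps(X))^2\big]=\E(TG)^2+O(\eps).
\end{equation}
By \eqref{eq:foc}, up to a remainder bounded by $|\eps|^3$ times a polynomial in $|X|$,
\[
k^2(F+\eps-X-c)^2+R(F+\eps)=\psi(X)+c\psi'(X)+k^2(\eps-c)^2+\tfrac12\eps^2R''(F).
\]
Gaussian integration by parts gives $\E[M_c(\psi+c\psi')(X)]=\E\psi(X)-\frac{c^2}{2Q}\E[X\psi'(X)]+O(|c|^3)$. Substituting \eqref{eq:foc} and comparing with \eqref{eq:idb}, we find
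\begin{equation}\label{eq:exp2}
\E\,\mc E_\eps(X)=\Delta\eps^2+O(|\eps|^3).
\end{equation}
We also need an expansion of exponential moments. Suppose that $|b_1|+b_2$ is at most $|\eps|$ times a polynomial in $|X|$, with $b_2\ge0$ and $\E b_2=O(\eps^2)$. Then
\begin{equation}\label{eq:exp3}
\E e^{b_1-b_2}\ge1+\E[b_1-b_2]+\tfrac12\E b_1^2+o(\eps^2).
\end{equation}
This follows from $e^u\ge1+u+u^2/2+u^3/6$ and $\E[|b_1|b_2]\le(\E[b_1^2b_2]\,\E b_2)^{1/2}=O(|\eps|^{5/2})$.

\emph{Step 3: sending information.}
Apply Lemma~\ref{lem:master} with the two policies $f_{\pm\lambda\eps}$, the decoder $g$, and $\theta(\pm|y)=e^{\pm\eps h(y)}/(2\cosh\eps h(y))$. Note that $\log\theta(\pm|y)\ge-\log2\pm\eps h(y)-\eps^2h(y)^2/2$. Expand by \eqref{eq:exp1}--\eqref{eq:exp3}. The first-order terms cancel, and the second-order terms give
\[
\mu(B+H)d=\lambda(2\eta-\Delta)\le\E h^2-\E(Th)^2 .
\]
By the Cauchy--Schwarz inequality, $\E(Th)^2\ge(j+z)^2d$, which with \eqref{eq:hh} gives \eqref{eq:a1}. The right side is also $\E\Var(h(Y)|X)$, which is at most $\E h'^2$ by the Gaussian Poincar\'e inequality. This gives \eqref{eq:a2}.

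\emph{Step 4: using information.}
Apply Lemma~\ref{lem:master} with the single policy $f_{r\eps}$ and the decoder $g+\eps h'$. As in \eqref{eq:risk}, its risk is $R-2\eps T\mc Lh+\eps^2T(h'^2)$. Since $\E[\mc Lh]=0$ and $\Lambda(\mc Lh)=\Delta-j\eta$, the same expansion gives
\[
\lambda^{-1}\E(T\mc Lh)^2+2r(\Delta-j\eta)-r^2\Delta\le\E h'^2 .
\]
Here $\E(T\mc Lh)^2\ge w^2d$. By \eqref{eq:hh} we get $(w^2/\lambda-jw)d\le rj(\eta-\Delta)=jHd$, which is \eqref{eq:a3}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:core}}\label{sec:clash}

We show that Lemmas~\ref{lem:tail} and~\ref{lem:local} are incompatible. Recall that $r=s^2$, $j=1-s^2$ and $\lambda=\mu r$. By \eqref{eq:tail}, $\mu\ge\frac12$.

\subsubsection{Case $\mu\ge1$}
By \eqref{eq:a0}, $(1-\mu)B\le(1-\mu)w$. By \eqref{eq:a3}, $\mu H\ge w^2/(rj)-\mu w$. So \eqref{eq:a1} gives $jz\le w-w^2/(rj)$, and
\[
k^2\le2w-\frac{w^2}{rj}\le rj<\frac s{1+s}.
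\]
The last step uses $s(1-s)\le\frac14$ and $(1+s)^2<4$. This contradicts \eqref{eq:tail}.

\subsubsection{Case $\frac12\le\mu<1$}
Put $\nu=(1-\mu)/\mu\in(0,1]$, $w_1=w-\lambda j$ and $K=k^2-\lambda j=w_1+jz$. Adding $\nu$ times \eqref{eq:a2} to \eqref{eq:a1} gives
\[
z(z+j)+H/\mu\le\nu jw+\nu rB .
\]
Insert $H\ge w_1+w_1^2/(\lambda j)$ from \eqref{eq:a3} and the upper bound in \eqref{eq:a0}. As $\lambda\le r$, we obtain
\[
z^2+\frac{w_1^2}{\mu\lambda j}+(1+\nu r)K\le\nu r(1+s)^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
\frac{K^2}{j(j+\mu^2r)}+(1+\nu r)K\le\nu r(1+s)^2 .
\end{equation}

Next we bound $K$ from below. Since $\chi^2/j\ge\frac34\chi-\frac9{64}j$ and $\chi\ge1-2\mu r$, \eqref{eq:tail} gives
\[
\frac Ks\ge\Omega(\mu):=\frac{1+\mu r}{1+s}+\frac34s(1-2\mu r)-sj\Big(\mu+\frac9{64}\Big).
\]
The function $\Omega$ is affine in $\mu$. Using $(1+s)^2\ge4s$ in the first line,
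\begin{align*}
\Omega(\tfrac12)&=\frac34+\frac{1-s}{4(1+s)}\Big(1-2s+\frac7{16}s(1+s)^2\Big)\ge\frac34,\\
\Omega(1)&=\frac{1+s^2}{1+s}-\frac{25s+23s^3}{64}\ge\frac{1+s}2-\frac{3s}4\ge\frac14 .
\end{align*}
Hence $K\ge sm$, where $m=\frac54-\mu>0$. Moreover,
\[
\mu m^2-\tfrac9{16}(1-\mu)=\big(\mu-\tfrac12\big)\big((1-\mu)^2+\tfrac18\big)\ge0,\qquad
m^2-\tfrac98\mu(1-\mu)=\tfrac1{16}\big(34\mu^2-58\mu+25\big)>0 .
\]
These say that $\nu\le\frac{16}9m^2$ and $\nu\mu^2\le\frac89m^2$, so $\nu(j+\mu^2r)\le\frac89m^2(1+j)$. Dividing \eqref{eq:upper} by $\nu r$, we get
\[
(1+s)^2\ge\frac9{8j(1+j)}+\frac34\Big(s\sqrt\nu+\frac1{s\sqrt\nu}\Big)\ge\frac9{8j(1+j)}+\frac34\Big(s+\frac1s\Big).
\]
The last two terms are convex in $j$ and $s$, respectively. Their tangents at $j=\frac12$ and $s=\frac35$ bound them below by $4s^2-\frac12$ and $\frac52-\frac43s$. Therefore $3s^2-\frac{10}3s+1\le0$. This is impossible, since the discriminant $\frac{100}9-12$ is negative. \hfill$\square$

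\subsection{Proof of Proposition \ref{pr:finite}}

Apply \eqref{eq:price} to each letter of the design and sum. By \eqref{eq:csiszar}, equality holds for every letter. We may assume $n\ge2$. Consider the last letter, and write $(X,F,W)=(X_n,F_n,Y^{n-1})$. Here $W_1$ is constant, so the deficit $I(W;X)$ does not involve $F$.

Let $q_w,p_w,R_w$ be the functions of Sec.~\ref{sec:price} for the law of $F$ given $W=w$. By \eqref{eq:price}, replacing $F$ with a measurable minimizer of $x\mapsto k^2(x-X)^2+R_W(x)$ cannot lower the cost. So $F$ is itself almost surely a minimizer, and $R_W'(F)=2k^2(X-F)$.

Given $(X,F)$, the vector $W$ has an everywhere positive density. Hence, for almost every fixed $w$, the identity $R_w'(F)=2k^2(X-F)$ holds almost surely under the unconditional law of $(X,F)$. In particular $X$ is a function of $F$, so $F$ has no atoms. By analyticity, $R_w'\equiv R_{\tilde w}'$ for almost all $w,\tilde w$.

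Put $\xi=\sqrt{q_w}$ and $\tilde\xi=\sqrt{q_{\tilde w}}$, so that $p_w^2-2p_w'=4\xi''/\xi$. The operator $T$ is injective on continuous functions of polynomial growth, so \eqref{eq:risk} shows that $\xi''/\xi-\tilde\xi''/\tilde\xi$ is constant. The Wronskian $\xi'\tilde\xi-\xi\tilde\xi'$ is therefore monotone. It is also integrable, because both densities have finite Fisher information. So it vanishes, and $q_w=q_{\tilde w}$.

Thus $F$, and with it $(X,F)$, is independent of $W$. The deficit is zero, and $\Jd(k)=k^2\E(F-X)^2+\mmse(F|Y)\ge J_1(k)$. The reverse inequality always holds. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:nc}}

We need a version of the non-causal converse \cite{CM12} that keeps track of the non-Gaussianity of the output, and we derive it directly. Put $\sigma^2=\Sd(P)$, so that $0<\sigma<1$ by Lemma~\ref{lem:causal}(a). Take designs with causal decoder whose costs tend to $(P',\sigma^2)$, with $P'\le P$. Along a subsequence,
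\[
\tfrac1n\E|F^n|^2\to v,\qquad\tfrac1n\E\langle X^n,F^n\rangle\to c\sqrt Q,\qquad\tfrac1nD\big(Y^n\,\|\,\mc N(0,(1+v)\mathbb I)\big)\to\delta .
\]
Then $P'=Q+v-2c\sqrt Q\ge(\sqrt Q-\sqrt v)^2$. So $v/(1+v)\ge S_\ell(P)>\sigma^2$, and Lemma~\ref{lem:causal}(b) gives $\delta>0$.

Let $\mathsf N_\tau$ be the entropy power of $Y_\tau=F^n+\sqrt\tau Z^n$, so that $\mathsf N_1\to(1+v)e^{-2\delta}$. By Costa's theorem \cite{C85}, $\mathsf N_\tau$ is concave in $\tau$. By de Bruijn's identity, its derivative at $\tau=1$ is $\mathsf N_1\big(1-\frac1n\mmse(F^n|Y^n)\big)\ge\mathsf N_1(1-\sigma^2-o(1))$. For $\tau=\sigma/(1+\sigma)$, the tangent at $1$ gives $\mathsf N_\tau\le\sigma\mathsf N_1+o(1)$.

The Gaussian rate-distortion bound and data processing give
\[
-\frac12\log\Big(1-\frac{c^2}{v+\tau}\Big)-o(1)\le\frac1nI(X^n;Y_\tau)\le\frac12\log\frac{\mathsf N_\tau}\tau .
\]
As $\delta>0$, it follows that $1-c^2/(v+\tau)>(1-\tau)/(1+v)$. Hence
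\[
c<c_*:=\frac{v+\tau}{\sqrt{1+v}} .
\]

We now use the non-causal scheme of \cite{GS10}, as stated in \cite[Proposition 16 and (47)]{LO24}. It scales the state to variance $c_*^2$ and adds a dirty-paper signal of power $\beta=v-c_*^2$. Here $\beta>0$ because $v/(1+v)>\sigma^2$. The scheme achieves the power and estimation costs
\[
(\sqrt Q-c_*)^2+\beta=Q+v-2c_*\sqrt Q<P,\qquad
\frac{\big(c_*-\beta\sqrt{1+v}\big)^2}{(1+\beta)^2(1+v)}=\Big(\frac\tau{1-\tau}\Big)^2=\sigma^2 .
\]
Time sharing with the pair $(Q,0)$ gives $\Snc(P)<\sigma^2$. \hfill$\square$

\end{document}
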